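# THE SPACE COMPLEXITY OF APPROXIMATE TIME-DEPENDENT SHORTEST PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strictly FIFO network whose $m$ arcs have positive, periodic, continuous, piecewise linear delays with $K$ legs in total. Let $L=1+\log_2(D_{\max}/D_{\min})$ measure the range of a shortest-travel-time function. Known methods approximate this function within $1+\varepsilon$ using $O(KL/\varepsilon)$ pieces. We prove that $O(K(L/\varepsilon)^{2/3}\log^{1/3}(2/\varepsilon))$ pieces suffice. This is optimal up to the last factor when $K\ge (L/\varepsilon)^{2/3}$. For fixed $\varepsilon$ the worst case is $\Theta(K\min\{m,L^{2/3}\})$. For fixed $\varepsilon$, bounded slopes and $K\ge L$, it is $\Theta(K\sqrt L)$.

## 1. Introduction

In a time-dependent network, the shortest travel time between two vertices is a function $D$ of the departure time. Foschini, Hershberger and Suri [5] showed that $D$ may have superpolynomially many breakpoints, so a route planner has to store an approximation of it.

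Kontogiannis and Zaroliagis [8], refining a method of [5], cut the period into intervals on which $D$ is concave. In each interval they pay for one sample per factor $1+\varepsilon$ of travel time. With $K^*$ concavity-spoiling breakpoints this gives $O((K^*+1)L/\varepsilon)$ pieces, which is $O(KL/\varepsilon)$ in general. Other schemes appear in [4, 9, 11], and [7] replaces the dependence on $K^*$ by a dependence on the length of the period. We know of no polynomial size bound for general instances that is sublinear in $L$.

This accounting lets every interval pay the full price. All the intervals, however, are produced by the same arcs, and time moves only forward at every vertex. We therefore ask: *can a network really make every concavity interval pay for the whole range of travel times?* The answer is no, and we determine how much it can make them pay.

### 1.1. Notation

Let $G=(V,A)$ be a directed graph with $n$ vertices and $m$ arcs. Each arc $a$ has a positive, continuous, piecewise linear (pwl) delay $D[a]$ of period $T$. All slopes exceed $-1$, which is the *strict FIFO property*. The delays have $K\ge m$ affine pieces in $[0,T]$. The slope increases at $K^*\le K$ breakpoints per period, and these are called *concavity-spoiling*.

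Fix an origin $o$ and a reachable destination $d\ne o$, and discard unreachable vertices. Let $Arr_v(t)$ be the earliest arrival time at $v$ for departure from $o$ at time $t$. Put $D(t)=Arr_d(t)-t$, with extreme values $D_{\min}$ and $D_{\max}$, and $L=1+\log_2(D_{\max}/D_{\min})$. A *probe* is one forward or backward run of time-dependent Dijkstra. A forward probe also yields the one-sided tangents of $D$ [8, §4.3].

**Definition 1.1.** Minimum-Size Delay Approximation

| | |
|---|---|
| INPUT: | A network as above, the pair $(o,d)$, and $\varepsilon\in(0,1]$. |
| GOAL: | A continuous pwl function $\overline D$ with $D\le\overline D\le(1+\varepsilon)D$ on $[0,T]$, having the least possible number $P_\varepsilon$ of pieces. |

### 1.2. Results

**Theorem 1.1.** *Every instance satisfies*

$$P_\varepsilon=O\!\left(K\,(L/\varepsilon)^{2/3}\log^{1/3}(2/\varepsilon)\right)\qquad\text{and}\qquad P_\varepsilon=O\!\left(\frac{(K^*+1)m+K}{\varepsilon}\right).$$

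*Conversely, let $\varepsilon\in(0,1]$, and let $L_0$ and $m_0\le K_0$ exceed an absolute constant. Some instance with $L\le L_0$, $m\le m_0$ and $K\le K_0$ has*

$$P_\varepsilon=\Omega\!\left(K_0\min\{m_0,(L_0/\varepsilon)^{2/3}\}\right).$$

The assumption of bounded slopes made in [8, §5.2.1] changes the exponent.

**Theorem 1.2.** *If the slopes of $D$ are bounded above by a constant, then*

$$P_\varepsilon=O\!\left(K\min\left\{\sqrt L/\varepsilon,\ \sqrt{L\log(2L)/\varepsilon}\right\}\right).$$

*Conversely, let $K_0\ge L_0$ exceed an absolute constant. Some instance with $K\le K_0$, $L\le L_0$, and all arc-delay and travel-time slopes in $[-\frac12,\frac12]$, has $P_\varepsilon=\Omega(K_0\sqrt{L_0})$ for every $\varepsilon\le1$.*

Both theorems are tight for fixed $\varepsilon$. For variable $\varepsilon$ the displayed gaps remain. The bound of [8] can still be the better one when $K^*$ is much smaller than $K$. Section 6 constructs approximations meeting our upper bounds, with a number of probes that does not depend on the numerical data.

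## 2. FIFO Property and Concavity Intervals

Each $Arr_v$ is continuous, pwl and strictly increasing, and subpaths of optimal paths are optimal [8, §2].

A *leg* $e$ of an arc $uv$ is a maximal affine piece of its delay on the real line. We write $\lambda_e$ for its slope and $d_e$ for its affine extension. Since $Arr_u([0,T])$ has length $T$, a set $\mathcal E$ of at most $2K$ legs covers all the entry times that matter.

Partition $[0,T]$ into finitely many intervals, on each of which a fixed simple path with fixed legs is optimal. We call this path and its legs *active*. A time is *generic* if it is neither a partition point nor a breakpoint of any $Arr_v$.

Now cut $[0,T]$ whenever some $Arr_u(t)$ is a concavity-spoiling breakpoint of an arc leaving $u$. This gives at most $K^*+1\le2K$ intervals, called *cells*. In a cell $[t_s,t_f]$, put $y_v(t)=Arr_v(t)-Arr_v(t_s)$.

**Proposition 2.1.** *All functions $Arr_v$ are concave on a cell. Let $e$ be a leg of $uv$ that is active somewhere in the cell, and let $\alpha_e=1+\lambda_e>0$. There is $\beta_e\ge0$ such that, throughout the cell,*

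$$d_e(Arr_u(t))>0\qquad\text{and}\qquad y_v\le\alpha_e y_u+\beta_e. \tag{1}$$

*The second relation is an equality whenever $e$ is active.*

*Proof.* The delay of $uv$ is concave on $Arr_u([t_s,t_f])$. Hence the extension of each of its legs there lies above it. This gives $d_e(Arr_u)>0$ and $Arr_v\le Arr_u+d_e(Arr_u)$, which is (1). Evaluating at $t_s$ gives $\beta_e\ge0$.

Next, compose these extensions along a path that is optimal for $v$ at a generic time. The result is an affine function that touches $Arr_v$ at that time and lies above it on the cell. So $Arr_v$ is concave, as observed in [5, 8]. □

Each cell therefore consists of a *rising flank*, on which $D$ increases, a constant piece, and a *falling flank*. Any of these may be empty. On a flank, let $x$ be the distance from the adjacent end of the cell. Then $D$ is a positive, concave, increasing function of $x$.

## 3. Sampling a Concave Function

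Call an interval *flat* for a function if, on that interval, some affine function agrees with it up to a factor $1\pm O(\varepsilon)$. Suppose $[0,T]$ splits into $P$ intervals that are flat for $D$. Interpolating $D$ at their endpoints and multiplying by $1+O(\varepsilon)$ gives an upper approximation with $P$ pieces and ratio $1+O(\varepsilon)$. After rescaling $\varepsilon$ by a constant, it thus suffices to count flat intervals, and we may assume $\varepsilon\le1/100$ in Sections 3 and 4.

Let $\psi$ be concave, increasing and pwl, with $\psi(0)\ge0$. Its *elasticity* is

$$\theta(y)=\frac{y\psi'(y)}{\psi(y)}=\frac{d\ln\psi}{d\ln y}\in(0,1].$$

On an affine piece, $d\theta=\theta(1-\theta)\,d\ln y$. At a breakpoint, $\theta$ drops by the same factor as the slope.

**Proposition 3.1.** *Let $\omega:[0,1]\to[0,1]$ be nondecreasing. If the slopes of $\psi$ on an interval $U$ are within a factor $\kappa$ of each other, then*

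$$\int_U\omega(\theta)(1-\theta)\,d\ln y\le\int_0^1\frac{\omega(z)}{z}\,dz+\ln\kappa .$$

*Proof.* On affine pieces, the integrand is the differential of $\int_0^\theta\omega(z)\,dz/z$. At the breakpoints this quantity drops by at most $\ln\kappa$ in total. □

The next statement is a relative-error relative of the classical $\varepsilon^{-1/2}$ bound for convex curves (see [12]). Put

$$\omega_\varepsilon(\theta)=\min\{1,\theta/\varepsilon\},\qquad \rho(\theta)=\sqrt{\omega_\varepsilon(\theta)\,\theta(1-\theta)/\varepsilon}.$$

Note that $\rho\le\theta/\varepsilon$ and $\rho\le\sqrt{\theta(1-\theta)/\varepsilon}$.

**Proposition 3.2.** *Let $f$ be concave, increasing and pwl, with $f(0)>0$ and elasticity $\theta$. Every interval $U$ of its domain splits into $O(\varepsilon^{-1/2}+\int_U\rho\,d\ln x)$ flat intervals.*

*Proof.* Let $\varphi=\arcsin\sqrt{\max\{\theta,\varepsilon\}}$. On affine pieces $d\varphi\le\frac12\sqrt\varepsilon\,\rho\,d\ln x$, and at breakpoints $\varphi$ can only drop. Its total variation is thus at most $\pi/2+\sqrt\varepsilon\int_U\rho\,d\ln x$.

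Cut $U$ into the stated number of intervals so that, in the interior of each, $\int\rho\,d\ln x\le1$ and $\varphi$ varies by at most $\sqrt\varepsilon$. Then $\sin\varphi$ and $\cos\varphi$ also vary by at most $\sqrt\varepsilon$. We show that each such interval is flat.

CASE A: $\theta\le4\varepsilon$ somewhere. Then $\theta\le9\varepsilon$ throughout, so $\theta=O(\varepsilon\rho)$. Hence $\ln f$ varies by $O(\varepsilon)$.

CASE B: $1-\theta\le4\varepsilon$ somewhere. Then $1-\theta\le9\varepsilon$ throughout, so $1-\theta=O(\varepsilon\rho)$. Hence $\ln(f/x)$ varies by $O(\varepsilon)$.

CASE C: neither holds. Then $\theta(1-\theta)$ stays within a constant factor of its value $q\ge2\varepsilon$ at a fixed generic point $x_0$. The interval has logarithmic length $w=O(\sqrt{\varepsilon/q})=O(1)$, and $\theta=\sin^2\varphi$ varies by $O(\sqrt{\varepsilon q})$.

The elasticity $\tilde\theta$ of the tangent at $x_0$ satisfies $\tilde\theta(1-\tilde\theta)\le e^wq$ on the interval. So it varies by $O(qw)=O(\sqrt{\varepsilon q})$, and it equals $\theta$ at $x_0$. The logarithm of the ratio of this tangent to $f$ is therefore $O(w\sqrt{\varepsilon q})=O(\varepsilon)$. □

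A *band* is a subinterval of a flank on which $|D'|\in(2^{j-1},2^j]$ for one integer $j$.

**Proposition 3.3.** *A band on which $\ln D$ varies by $\ell$ splits into $O(\min\{1/\varepsilon,\sqrt{(1+\ell)/\varepsilon}\})$ flat intervals.*

*Proof.* For the first bound, cut the band into parts on which the slope varies by a factor of at most $1+\varepsilon$. In each part use the tangent at the smallest $x$.

For the second, Proposition 3.1 gives $\int\sqrt\theta(1-\theta)\,d\ln x=O(1)$. So the integral of $\sqrt{\theta(1-\theta)}$ over $\{\theta\le\frac12\}$ is $O(1)$. Over $\{\theta>\frac12\}$ it is $O(\sqrt\ell)$, by Cauchy–Schwarz and $\int\theta\,d\ln x=\ell$. Now apply Proposition 3.2. □

## 4. Upper Bounds on the Space Complexity

The *steep part* of a cell is the initial segment on which $D'>\frac12$. We treat it separately from the rest. In both regimes every leg receives a budget of $O(L)$ for the entire period, and a cell that needs many pieces must consume much of the total budget.

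Outside the steep parts, arc slopes essentially add, and each new scale of slopes needs new legs. This leads to the exponent $1/2$. Inside them, slopes multiply, and each *pair* of legs can contribute a new scale. This leads to the exponent $2/3$.

### 4.1. The Case of Moderate Slopes

**Proposition 4.1.** *The complement of the steep parts splits into $O(K\min\{\sqrt L/\varepsilon,\sqrt{L\log(2L)/\varepsilon}\})$ flat intervals.*

*Proof.* The portion of a cell with $D'<-\frac12$ is a single band, so Proposition 3.3 handles it. On a flank, write $a=|D'|$, and let $W$ be the distance to the *far end* of the cell, that is, the end towards which $D$ increases. Both $a$ and $W/D$ are nonincreasing in $x$.

Consider the final segment of the flank on which $aW<8D$, and let $a_0,W_0$ be the values at its start. Cut it into $O(\varepsilon^{-1/2})$ intervals of length at most $\sqrt\varepsilon W_0$ and slope variation at most $\sqrt\varepsilon a_0$. In each of them a tangent has error at most $\varepsilon a_0W_0\le8\varepsilon D$.

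It remains to treat the portion where

$$8D/W\le a\le\tfrac12. \tag{2}$$

*Step 1: slopes add.* Fix a generic time $t$ satisfying (2). Let $E$ be the set of active legs whose slopes have the sign of $D'(t)$, and let $\Lambda=\sum_{e\in E}|\lambda_e|$. Let $\bar t$ be the far end. We claim that, for every vertex $u$ of the active path,

$$a/2\le\Lambda\le3a,\qquad |Arr_u(\bar t)-Arr_u(t)|\ge W/4. \tag{3}$$

On a rising flank, $Arr_u(\bar t)-Arr_u(t)\ge W-D\ge15W/16$. The active delays sum to $D$, and by (1) their extensions are still positive at $\bar t$. So the negative slopes have total absolute value at most $16D/(15W)\le a/7$. Since $1+a=\prod(1+\lambda_e)$, we get $(1+\Lambda)(1-a/7)\le1+a\le e^\Lambda$, and (3) follows.

On a falling flank, put $p_u=Arr_u'(t)$. Concavity gives $Arr_u(t)-Arr_u(\bar t)\ge p_uW$. Along the active path we have $p_o=1$ and $p_v=p_u+\lambda_ep_u$, and the terms $\lambda_ep_u$ sum to $-a$. By positivity in (1), the positive terms sum to at most $D/W\le a/8$. So the negative terms have total absolute value in $[a,9a/8]$. Hence every $p_u$ lies in $[7/16,17/16]$, and (3) follows again.

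*Step 2: the budget.* Let $H=2^LD_{\max}$. For a leg $e\in\mathcal E$ with tail $u$, define

$$h_e(t)=\ln\Big(D_{\min}+\min\big\{2H,\max\{0,d_e(Arr_u(t))\}\big\}\Big).$$

This function is monotone on all of $[0,T]$ and has variation $O(L)$. For a cell, put $\Delta_e=|h_e(t_f)-h_e(t_s)|$ and $\Phi=\sum_e\Delta_e$. Then

$$\sum_{\text{cells}}\Phi=O(KL). \tag{4}$$

Divide the portion (2) of a flank into maximal bands, numbered $1,\dots,M$ by increasing $x$. Let $\ln D$ vary by $\ell_i$ on band $i$. Choose a generic time in each band, and index the quantities at that time by $i$. Put

$$Y_i=\min\{a_iW_i,H\}/D_i\ge2,\qquad \sigma_{e,i}=|\lambda_e|/\Lambda_i\quad(e\in E_i).$$

For $e\in E_i$, compare $h_e$ at the chosen time and at $\bar t$. By (3),

$$\Delta_e\ge\ln\Big(1+\frac{\min\{|\lambda_e|W_i/4,H\}}{2D_i}\Big)\ge\ln\Big(1+\frac{\sigma_{e,i}Y_i}{16}\Big).$$

Fix $e$, and let $i$ range over the indices with $e\in E_i$. Put $z=\max_i\sigma_{e,i}Y_i$. The numbers $\sigma_{e,i}$ are at most $\min\{1,z\}$. By (3), only $O(1)$ of them lie in any dyadic range. Therefore

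$$\sum_i\sigma_{e,i}\ln Y_i\le\sum_i\sigma_{e,i}\ln(z/\sigma_{e,i})=O(\ln(1+z))=O(\Delta_e).$$

Since $\sum_{e\in E_i}\sigma_{e,i}=1$, summing over $e$ gives

$$\sum_i\ln Y_i=O(\Phi). \tag{5}$$

*Step 3: counting.* We have $a_i\ge2^{M-i-1}a_M$, so (2) gives $\log_2Y_i\ge\min\{M-i+2,L\}$. By (5), $M\min\{M,L\}=O(\Phi)$, that is,

$$M=O(\sqrt\Phi+\Phi/L).$$

Beyond the $i$-th chosen time, $D$ is at most $\min\{2a_iW_i,D_{\max}\}\le2Y_iD_i$ on the flank. So $\sum_{j>i}\ell_j\le2\ln Y_i$. With (5) and $\sum_j\ell_j\le L$, this yields $\sum_jj\ell_j=O(\Phi+L)$.

At most $L$ indices have $\ell_j\ge1$, and their reciprocals sum to $O(\log 2L)$. Cauchy–Schwarz now gives

$$\sum_j\sqrt{1+\ell_j}=O\Big(M+\sqrt{(\Phi+L)\log(2L)}\Big).$$

Sum over the $O(K)$ flanks, using (4) and Cauchy–Schwarz. The numbers $M$ total $O(K\sqrt L)$, and the sums $\sum_j\sqrt{1+\ell_j}$ total $O(K\sqrt{L\log(2L)})$. Proposition 3.3 completes the proof. □

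If $D'$ is bounded above by a constant, each steep part consists of $O(1)$ bands. Propositions 3.3 and 4.1 then prove the upper bound of Theorem 1.2.

### 4.2. The Case of Steep Slopes

**Proposition 4.2.** *Let $\gamma=1+\ln(1/\varepsilon)$. The steep parts split into $O(K(L/\varepsilon)^{2/3}\gamma^{1/3})$ flat intervals in total.*

*Proof.* On a steep part, $x=t-t_s\le2D$. We approximate

$$f(x)=Arr_d(t)-t_s=x+D(t)\in[D,3D].$$

An interval that is flat for $f$ is flat for $D$. Let $\theta$ be the elasticity of $f$.

*Step 1: the budget.* The *window* of $t$ is $[t-3D(t),\,t+3D(t)]$. Let $k(t)$ be one plus the number of legs in $\mathcal E$ with an endpoint in this window. Along a steep part the windows are nested and growing, so $k$ is nondecreasing. For each cell define

$$\Psi=\int_{\text{steep part}}k(t)\,\frac{dArr_d(t)}{D(t)}.$$

We claim that

$$\sum_{\text{cells}}\Psi=O(KL). \tag{6}$$

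The constant term of $k$ contributes $O(L)$ per cell, because $dArr_d\le3\,dD$. Now fix an endpoint $s$ of a leg, and put $z=Arr_d(t)-s$. Whenever $s$ lies in the window, $|z|\le4D(t)$. By FIFO, $z$ is increasing over the entire period. So the contribution of $s$ to all cells together is at most

$$\int_{|z|\le4D_{\max}}\frac{dz}{\max\{D_{\min},|z|/4\}}=O(L).$$

This proves (6).

*Step 2: reduction to few stages.* Let $U_j$ be the subinterval of a steep part on which $2^j\le k<2^{j+1}$. Call a leg *fresh* if it is counted by $k(t)$ for some $t\in U_j$, and *stale* otherwise. There are fewer than $2^{j+1}$ fresh legs. Call $o$, $d$ and the end-vertices of fresh legs *terminals*.

A stale leg that is active at $t\in U_j$ is entered during $[t,t+D]$, and it is positive on the whole window. So $|\lambda_e|$ is at most its current delay divided by $2D$. The stale legs of an active path therefore satisfy $\sum|\lambda_e|\le\frac12$. Composing the maps in (1) along a stale subpath gives an affine map with slope in $[\frac12,2]$ and nonnegative intercept.

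For terminals $u,v$, consider all stale $u$–$v$ subpaths of paths active in $U_j$. If there are any, let $\psi_{uv}$ be the minimum of their maps. By (1), $y_v=\psi_{uv}(y_u)$ whenever one of these subpaths is active.

The following maps are called *stages*:

- the maps $\psi_{uv}$;
- the maps $y\mapsto\alpha_ey+\beta_e$ of the active fresh legs;
- the final map $y\mapsto y+D(t_s)$.

There are $O(4^j)$ stages. Each is concave and increasing, is nonnegative at $0$, and has slopes within a factor $4$ of each other. Each is always applied to the same increasing function $y_u$. Near all but finitely many points of $U_j$, the function $f$ is a composition of distinct stages.

*Step 3: elasticities.* In such a composition, let the $i$-th stage have input $y_i$ and elasticity $\theta_i$. The chain rule gives $\theta=\prod_i\theta_i$ and $d\ln y_i=\theta_1\cdots\theta_{i-1}\,d\ln x$. Telescoping,

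$$(1-\theta)\,d\ln x=\sum_i(1-\theta_i)\,d\ln y_i.$$

Since $\theta\le\theta_i$ and $\omega_\varepsilon$ is nondecreasing,

$$\omega_\varepsilon(\theta)(1-\theta)\,d\ln x\le\sum_i\omega_\varepsilon(\theta_i)(1-\theta_i)\,d\ln y_i.$$

Integrate over $U_j$ and collect the terms of each stage. Its input is increasing, so by Proposition 3.1 it contributes at most $\gamma+\ln4$. Hence

$$\int_{U_j}\omega_\varepsilon(\theta)(1-\theta)\,d\ln x=O(4^j\gamma). \tag{7}$$

*Step 4: counting.* Since $f\ge D$, we also have $\int_{U_j}\theta\,d\ln x=\int_{U_j}df/f\le2^{-j}\Psi$. Use $\rho\le\theta/\varepsilon$ on the one hand, and Cauchy–Schwarz with (7) on the other:

$$\int_{U_j}\rho\,d\ln x=O\Big(\min\Big\{2^{-j}\Psi/\varepsilon,\ \sqrt{2^j\gamma\Psi/\varepsilon}\Big\}\Big).$$

The two geometric sequences cross at $2^j=(\Psi/(\varepsilon\gamma))^{1/3}$. The sum over $j$ is thus $O(\gamma^{1/3}(\Psi/\varepsilon)^{2/3})$.

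By Hölder's inequality and (6), $\sum_{\text{cells}}\Psi^{2/3}=O(KL^{2/3})$. Applying Proposition 3.2 to each steep part finishes the proof. □

Propositions 4.1 and 4.2 give the first bound of Theorem 1.1.

### 4.3. A Bound Independent of the Range

The argument here adapts the subpath-monotonicity analysis of Dadush, Koh, Natura and Végh [3] for systems with two variables per inequality. Related bounds for generalized flows appear in [2].

Let $I=[t_s,t_f]$ be a cell or a subinterval of one, and let $m_I$ legs be active in it. Let $b(t)$ be the value at $t_s$ of the tangent of $D$ at $t$. By concavity, $b$ is positive and nondecreasing.

**Proposition 4.3.** *On $I$, the quantity $\lfloor\log_{1+\varepsilon}b\rfloor$ takes $O(m_I/\varepsilon)$ values. On a subinterval where $b$ varies by a factor of at most $1+\varepsilon$, the last tangent lies between $D$ and $(1+\varepsilon)D$.*

*Proof.* Let $S_e(t)$ be the product of the factors $\alpha$ of the legs following $e$ on the active path. By (1),

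$$b(t)=D(t_s)+\sum_{e\text{ active}}\beta_eS_e(t). \tag{8}$$

Suppose $e$ is active at $t<t'$, and let $v$ be its head. The two path suffixes from $v$ define affine maps. By (1), the first is no larger than the second at $y_v(t)$, and no smaller at $y_v(t')>y_v(t)$. Thus $S_e(t)\ge S_e(t')$.

Choose one generic time for each value of $\lfloor\log_2b\rfloor$, and divide (8) by $b$ at each chosen time. A given term contributes at most $1$ at its first occurrence. At its $j$-th subsequent occurrence it contributes at most $2^{1-j}$. So there are at most $3(m_I+1)$ chosen times, which proves the first claim.

For the second claim, compare the last tangent with any other tangent of the subinterval. It is at most $1+\varepsilon$ times as large at $t_s$, and no larger at $t_f$. So it is at most $1+\varepsilon$ times as large on all of $I$. □

Over all cells, $\sum_Im_I\le(K^*+1)m+K$. The second bound of Theorem 1.1 follows.

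## 5. Lower Bounds on the Space Complexity

Both constructions use one test. Suppose that $t_-<t_0<t_+$, that $t_0=(1-\mu)t_-+\mu t_+$, and that

$$D(t_0)>(1+\varepsilon)\big(D(t_-)+\mu D(t_+)\big). \tag{9}$$

Then $\overline D$ cannot be affine on $[t_-,t_+]$, since its value at $t_0$ would be below $D(t_0)$.

### 5.1. The Case of Bounded Slopes

Let $r\ge3$ and $Q=64^r$, and let $i,j$ range over $\{0,\dots,r-1\}$. *Round* $j$ is the interval $[Q^j,Q^{j+1}/64]$. For $t\in[1,Q^r]$ assign the following weights.

- The arc $ov_i$ has weight $8^{-i}t$.
- The arc $v_iw_j$ has constant weight $Q^j8^i-\frac12$.
- The arc $w_jd$ has weight $\frac12$ in round $j$ and $2Q^r$ in the other rounds. It is linear between rounds and constant after the last one.

All $od$-path lengths lie in $[1,4Q^r]$. At time $Q^j64^i$ the static distance is

$$\min_{i'}Q^j(8^{2i-i'}+8^{i'})=2Q^j8^i.$$

Three consecutive such times within a round have $\mu<1/64$. They satisfy (9) for the static distance, even with $\varepsilon=1$.

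Place $p$ disjoint copies of the time interval in one period, and join the copies of each weight function by single legs. Take the delays to be $\eta$ times the weights. As $\eta\to0$, the function $D/\eta$ converges to the static distance, and all slopes tend to zero.

For small $\eta$, each of the $pr$ rounds therefore forces $\lfloor(r-1)/2\rfloor$ breakpoints. Here $K=O(r^2+pr)$ and $L=O(r^2)$. Choosing $r=\Theta(\sqrt{L_0})$ and $p=\Theta(K_0/r)$, with small constants, completes the proof of Theorem 1.2. □

### 5.2. The Case of Arbitrary Slopes

We encode a staircase with $r^2$ steps in constant-delay arcs. We then replay it $r$ times, at increasing magnifications, using only $O(r)$ further legs. Reusing a layer of arcs in many rounds is in the spirit of Carstensen's construction for parametric shortest paths [1].

*The staircase.* Let $r\ge2$, $N=r^2$, $g=1+2\varepsilon$ and $B=g^N$. For a large $\Gamma\ge\max\{B,1/\varepsilon\}$, put

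$$F(x)=\min_{0\le\nu<N}\big(\Gamma^{-2\nu}x+g^\nu\big),\qquad x_\nu=\Gamma^{2\nu-1},\qquad \bar x=x_{N-1}.$$

At $x_\nu$, the lines of smaller index are at least $\Gamma$, and those of larger index are at least $g^\nu+2\varepsilon$. Hence

$$F(x_\nu)=g^\nu+1/\Gamma,\qquad 1\le F\le B\ \text{ on }[0,\bar x]. \tag{10}$$

*The network.* We first give each vertex its own clock. An arc is described by a nondecreasing map from the reading at its tail to the reading at its head. All of the indices $i,j,k,k',q$ range over $\{0,\dots,r-1\}$. In *round* $q$, the clock of $o$ reads $q(\bar x+1)+x$ with $x\in[0,\bar x]$. Put

$$a_i=\Gamma^{-2ri},\qquad a'_j=\Gamma^{-2j},\qquad Z=(B+1)\Gamma^{2r},\qquad Z'=\Gamma^{2N}(B+1+rZ).$$

| Arc | Map |
|---|---|
| $o\to u_k$ | $\xi_k$: equal to $0$ before round $k$, to $x$ during it, and to $Z'$ from one unit after its end |
| $u_k\to v_i$ | $y\mapsto y+kZ/a_i$ |
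| $v_i\to v'_i$ | $y\mapsto a_iy$ |
| $v'_i\to z_j$ | $y\mapsto y+g^{ri+j}/a'_j$ |
| $z_j\to z'_j$ | $y\mapsto a'_jy$ |
| $z'_j\to w_{k'}$ | $y\mapsto y-a'_jk'Z$ |
| $w_{k'}\to d$ | $\chi_{k'}$: equal to $B^{k'}$ for $y\le1$, to $B^{k'}y$ on $[1,B]$, and to $B^r$ for $y\ge B+1$ |

The maps $\xi_k$ and $\chi_{k'}$ are interpolated linearly on the remaining unit interval.

**Proposition 5.1.** *In round $q$, the smallest reading attainable at $d$ is $B^qF(x)$.*

*Proof.* The path with indices $k,i,j,k'$ reaches $w_{k'}$ with reading

$$\Gamma^{-2\nu}\xi_k+g^\nu+a'_j(k-k')Z,\qquad \nu=ri+j.$$

If $k'>q$, its reading at $d$ is at least $B^{q+1}$. If $k<q$, then $\xi_k=Z'$, so the displayed reading is at least $B+1$. The same bound holds if $k>k'$, because $a'_jZ\ge B+1$. In these last two cases the reading at $d$ is $B^r\ge B^{q+1}$.

The only remaining paths have $k=k'=q$. The best of them gives $\chi_q(F(x))=B^qF(x)\le B^{q+1}$, by (10). □

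*From clocks to delays.* Number the layers $0,\dots,7$, starting from $o$. Let $R\ge Z'$ bound the absolute values of all readings in layers $0$ to $6$, over all paths and all readings of $o$ in $[0,r(\bar x+1)]$. Fix a small $\eta>0$.

In layer $h\le6$, let a reading $y\in[-R,R]$ stand for the real time $\eta(y/R+3h)$. At $d$, let the reading be the real time. An arc with map $\psi$ that does not enter $d$ then has delay

$$\eta\big(3+(\psi(y)-y)/R\big)\in[\eta,5\eta].$$

The $3r^2$ translations become *constant* delays. The arcs entering $d$ have delays in $[\frac12,B^r]$. Each of the $4r$ arcs that are not translations has $O(1)$ legs, defined on a window inside $[-\eta,19\eta]$. All slopes are at least $-1$, because the maps are nondecreasing.

Place $p$ copies of this schedule in one period, at arbitrary times that are cyclically at least $2B^r$ apart. Join consecutive windows of each arc by a single leg, whose slope then exceeds $-1$. Finally, multiply all delays by $1-\eta'$ for a small $\eta'>0$. This makes the network strictly FIFO. It also gives $\frac14\le D\le2B^r$, so

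$$m=3r^2+4r,\qquad K=O(r^2+pr),\qquad L\le4+3\varepsilon r^3.$$

*Counting.* Choose $\Gamma$ large, then $\eta$ small, and then $\eta'$ small. By Proposition 5.1 and (10), the travel time at the point $x_\nu$ of round $q$ is arbitrarily close to $B^qg^\nu$.

Three consecutive such points have $\mu<\Gamma^{-2}$. Since $g>1+\varepsilon$, they satisfy (9). Each of the $pr$ rounds thus forces $\lfloor(r^2-1)/2\rfloor$ breakpoints, and $P_\varepsilon=\Omega(pr^3)$.

Take $r=\Theta(\min\{\sqrt{m_0},(L_0/\varepsilon)^{1/3}\})$ and $p=\Theta(K_0/r)$, with small constants. Then $P_\varepsilon=\Omega(K_0r^2)$, which completes the proof of Theorem 1.1. □

## 6. How to Compute the Approximation

**Proposition 6.1.** *A $(1+\varepsilon)$-upper-approximation of $D$ with at most $P_{\varepsilon/4}$ pieces can be computed with $O(Km(m+n\log n)/\varepsilon)$ probes and a polynomial number of further arithmetic operations.*

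*Proof.* Let $\delta=\varepsilon/4$. With $O(K)$ backward probes, cut $[0,T]$ at the departure times corresponding to all arc breakpoints. On each resulting interval the arcs are affine and $m_I\le m$.

Sweep each interval from left to right. At the current time $t$, set $\beta=(1+\delta)b(t^+)$. Find the largest $t^\circ\le t_f$ such that $b\le\beta$ on $(t,t^\circ)$. Record the left tangent at $t^\circ$, and continue from there. By Proposition 4.3, this takes $O(m/\delta)$ iterations, and the lower envelope of the recorded tangents approximates $D$ within $1+\delta$. Adding the tangent at $t_s$ makes the envelope agree with $D$ at both ends of the interval.

To find $t^\circ$, first test whether $t^\circ=t_f$. Otherwise $t^\circ$ is a breakpoint of $D$, and one probe compares any given time with it. Following Megiddo's parametric search [10], simulate Dijkstra's algorithm at $t^\circ$ with affine functions as labels. Resolve each of its $O(m+n\log n)$ comparisons by locating the crossing point of the two functions relative to $t^\circ$. One of these crossing points must be $t^\circ$ itself, since otherwise $D$ would be affine near $t^\circ$.

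We now have a continuous pwl function $\widetilde D$ with $D\le\widetilde D\le(1+\delta)D$. The algorithm of Imai and Iri [6] finds, in linear time, a continuous pwl function with the fewest pieces between two given pwl boundaries. Apply it to $\widetilde D$ and $(1+\delta)^2\widetilde D$.

This corridor contains $1+\delta$ times an optimal $(1+\delta)$-upper-approximation of $D$. So the output has at most $P_\delta$ pieces. Its ratio to $D$ lies between $1$ and $(1+\delta)^3\le1+\varepsilon$. □
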